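# THE SIGNAL STRENGTH NEEDED FOR ASYMPTOTIC REFINEMENTS IN SPARSE NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the optimal rate for the coverage error of a confidence interval that is as short as the oracle interval. The model is a smooth, possibly nonlinear, parametric likelihood with $p_n$ parameters, a bounded number of which are non-zero. Suppose that every non-zero nuisance parameter exceeds its detection threshold by $c(\log n)^{1/2}$ standard errors. We construct a randomized interval of oracle length whose worst-case absolute coverage error is $O(n^{-\kappa})$ for any $\kappa<\pi^2c^2/8$. If nuisance parameters are confounded with the parameter of interest, no interval of oracle length attains any $\kappa>\pi^2c^2/8$. When $p_n$ grows as a power of $n$, these statements require estimates of distinct zero parameters to be asymptotically uncorrelated, and the lower bound requires many confounders. In particular, the threshold for $O(n^{-2})$ refinements is $c=4/\pi$, whereas reducing the probability of a model selection error to $O(n^{-2})$ requires $c\ge2$. A high-dimensional binary logit model satisfies all the conditions.

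## 1. INTRODUCTION

This paper asks how far from zero the non-zero parameters of a sparse model must be if a confidence interval is to have both oracle length and higher-order coverage accuracy.

Horowitz and Rafi (2024) obtain an $O(n^{-2})$ error in the coverage probability (ECP) of a symmetrical interval in high-dimensional nonlinear models. They select a model by SCAD penalization and thresholding, show that the selection is wrong with probability $o(n^{-2})$, and bootstrap the selected model. Their non-zero parameters must be of larger order than $n^{-1/4}$. They remark that such refinements are unattainable unless large parameters can be told apart from small ones with high enough probability. This raises two questions. What separation from zero is really needed? Must selection errors be as rare as the desired ECP is small?

We answer both questions for smooth parametric likelihood models with a bounded number of non-zero parameters. Let each non-zero nuisance parameter exceed the detection threshold, which is $(2\log p_n)^{1/2}$ standard errors, by a margin of $c(\log n)^{1/2}$ standard errors. Section 2.1 specifies the standard errors. Under the conditions of Appendix A, the best worst-case ECP of an interval of oracle length is

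(1.1) $\quad n^{-\pi^2c^2/8+o(1)}$.

In contrast, every selection procedure has a worst-case error probability of at least $n^{-c^2/2-o(1)}$. Thus, the exponent for coverage is at least $\pi^2/4\approx2.47$ times the exponent for selection. If $c$ is slightly above $4/\pi$, the ECP can be $O(n^{-2})$, although the selection error cannot be made smaller than about $n^{-0.81}$.

Besides smoothness, (1.1) requires that omitting a nuisance parameter would bias the estimate of interest. If $p_n$ grows as a power of $n$, there must be $p_n^{1-o(1)}$ such confounders, and estimates of distinct zero parameters must be asymptotically uncorrelated. The two theorems behind (1.1) need neither condition and do not restrict $p_n$.

The constant has a Fourier explanation. A coverage function is approximately a bounded function smoothed by a normal density, so its spectrum decays like $e^{-\omega^2/2}$. Tolerating an error of $n^{-\kappa}=e^{-a^2/2}$ relaxes this to $\exp[-\min(\omega^2,a^2)/2]$. The shortest distance over which a function with that spectrum can fall from order one to zero turns out to be
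$$\frac1\pi\int_{-\infty}^{\infty}\frac{\min(\omega^2,a^2)}{2\omega^2}\,d\omega=\frac{2a}{\pi}.$$
A normal tail needs the distance $a$. We attain the shorter distance by adding a small correction to the critical value, which cancels the effect of selection errors on coverage.

The work closest to ours is that of Horowitz and Rafi (2024). Chatterjee and Lahiri (2013); Das, Gregory, and Lahiri (2019); and Das, Chatterjee, and Lahiri (2019) obtain bootstrap refinements for penalized linear models. They, too, give sufficient conditions on the non-zero coefficients. Kabaila (1995), Leeb and Pötscher (2005), and Pötscher (2009) show that oracle intervals fail to first order when parameters may be arbitrarily small. Nickl and van de Geer (2013) and Cai and Guo (2017) give first-order lower bounds for confidence sets in sparse regression. Butucea et al. (2018) give sharp thresholds for selection. Hall and Jing (1995) and Calonico, Cattaneo, and Farrell (2022) study worst-case coverage error in other settings. We know of no earlier work that finds the exponent in (1.1), even for a normal linear model with one nuisance parameter.

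Several of our tools are classical. The use of analyticity to study similar tests goes back to Linnik (1968), and the integral above is a logarithmic integral (Koosis 1988). Our construction multiplies functions of the form $\cos\sqrt{z^2-b^2}$, which come from antenna design (van der Maas 1954), and applies Hermite's interpolation formula. Polyanskiy and Wu (2020) treat a different problem of approximating the normal law by compactly supported ones. Repeated correction of a critical value resembles the iterated bootstrap (Beran 1987). The truncated second moment argument in Lemma B.6 follows Ingster (1997).

Section 2 states the results, Section 3 gives an example, and Section 4 concludes. Appendix A lists the assumptions, and Appendix B contains the proofs.

## 2. THE RESULTS

Section 2.1 sets out notation, and Section 2.2 gives the optimal ECP. Section 2.3 gives the two general theorems from which it follows. Section 2.4 comments on small parameters.

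### 2.1 *Notation*

Let $X_1,\dots,X_n$ be a random sample from a density $f(\cdot,\theta)$ that is known up to $\theta\in\mathbb R^{p_n}$. The parameter of interest is $\theta_1$. Fix an integer $p_0\ge2$ and a constant $M>0$.

A *model* is a set $A\subset\{1,\dots,p_n\}$ that contains 1. The oracle model is $A(\theta)=\{1\}\cup\{j:\theta_j\ne0\}$. Let $\Theta_A(m)$ be the set of vectors that vanish outside $A$ and have $\|\theta\|_\infty\le m$. We identify it with a cube in $\mathbb R^{|A|}$. Let $\hat\theta_A$ maximize the likelihood over $\Theta_A(M+2)$, and let $I_A(\theta)$ be the information matrix of one observation in model $A$.

Define $\sigma_{Aj}^2=[I_A^{-1}]_{jj}$. For $j\ne1$, let $\tau_{Aj}^2$ be the same quantity computed after deleting the first row and column of $I_A$. Thus, $\sigma_{Aj}$ and $\tau_{Aj}$ are the asymptotic standard deviations for estimating $\theta_j$ when $\theta_1$ is unknown and known, respectively.

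For $c>0$, let $\mathcal P_n(c)$ be the set of $\theta$ such that $\|\theta\|_\infty\le M$, the model $A=A(\theta)$ has at most $p_0$ elements, and

(2.1) $\quad n^{1/2}|\theta_j|\ge\sigma_{Aj}(\theta)(2\log p_n)^{1/2}+c\,\tau_{Aj}(\theta)(\log n)^{1/2}$ for all $j\in A\setminus\{1\}$.

Confidence intervals $C_n$ may be randomized. The signed ECP is
$$\mathcal E_n(\theta)=P_\theta(\theta_1\in C_n)-(1-\alpha).$$
As in Horowitz and Rafi (2024), errors of both signs count.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\mathbf e_j$ the $j$'th coordinate vector. The *oracle interval* has endpoints $\hat\theta_{A,1}\pm n^{-1/2}z_{\alpha/2}\sigma_{A1}(\hat\theta_A)$ with $A=A(\theta)$. We say that $C_n$ has *oracle length at* $\theta$ if, under $\theta$,
$$n^{1/2}\,\mathrm{length}(C_n)\le2z_{\alpha/2}\sigma_{A1}(\theta)+o_p(1).$$
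Finally, set
$$c_\kappa=(2/\pi)(2\kappa)^{1/2},$$
so that $c>c_\kappa$ if and only if $\kappa<\pi^2c^2/8$.

### 2.2 *The Optimal Coverage Error*

Assumption 2 defines $b=\lim(\log p_n/\log n)$. Assumption 3 specifies a sparse point $\theta^*$ at which there is confounding.

**Theorem 2.1:** Let assumptions 1 and 2 of Appendix A hold. Let $0<\alpha<1/2$ and $c>0$.

(i) If $0<\kappa<\pi^2c^2/8$, there is a randomized interval such that
$$\sup_{\theta\in\mathcal P_n(c)}|\mathcal E_n(\theta)|=O(n^{-\kappa}).$$
Uniformly over $\mathcal P_n(c)$, each tail probability is $\alpha/2+O(n^{-\kappa})$, and the endpoints are within $o_p(n^{-1/2})$ of those of the oracle interval.

Now let assumption 3 hold as well.

(ii) If $\kappa>\pi^2c^2/8$, every sequence of intervals that has oracle length at $\theta^*$ satisfies
$$\sup_{\theta\in\mathcal P_n(c)}|\mathcal E_n(\theta)|>n^{-\kappa}$$
for all sufficiently large $n$. If $b>0$, it is enough that the length be $o_p[(\log n/n)^{1/2}]$ under $\theta^*$.

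(iii) Every selection procedure $\hat A$ satisfies
$$\sup_{\theta\in\mathcal P_n(c)}P_\theta[\hat A\ne A(\theta)]\ge n^{-c^2/2-o(1)}.\quad\blacksquare$$

Part (ii) covers every penalty function and every bootstrap scheme that yields an interval of oracle length. For $\kappa=2$, the theorem shows that the separation $n^{-1/4}$ can be lowered to (2.1) with any $c>4/\pi$ and with no $c<4/\pi$. An argument that bounds the ECP by the selection error cannot go below $c=2$.

The proof also shows that if assumption 2(ii) is dropped, the conclusion of part (i) holds for any given $\kappa$ once $c$ is large enough. Thus, a separation of order $(\log n/n)^{1/2}$ suffices under assumption 1 and polynomial growth of $p_n$.

### 2.3 *A General Lower Bound and a Method That Attains It*

The first theorem says that a substantial coverage error cannot decay to $n^{-\kappa}$ in fewer than $c_\kappa(\log n)^{1/2}$ standard errors.

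**Theorem 2.2:** Let assumption 1 hold, and let $0<c<c_\kappa$. There is an $\epsilon>0$ such that the following is true for all sufficiently large $n$. Let $|A|\le p_0$ and $\theta\in\Theta_A(M)$. Let $v\in\mathbb R^{|A|}$ satisfy $v_1=0$ and $v'I_A(\theta)v=1$. If a confidence set satisfies
$$|\mathcal E_n(\theta+n^{-1/2}tv)|\le n^{-\kappa}\quad\text{whenever}\quad c(\log n)^{1/2}\le t\le\log n,$$
then $|\mathcal E_n(\theta)|\le n^{-\epsilon}$. ∎

The method that attains this distance produces an upper confidence limit. Fix $h>0$, and define
$$s_A=(\sigma_{A1}^2+h^2)^{1/2},\qquad J_A=I_A+h^{-2}\mathbf e_1\mathbf e_1'.$$

Step 1: Use any procedure to select from the sample a model $\hat A$ with at most $p_0$ elements.

Step 2: Compute $\hat\theta_{\hat A}$.

Step 3: Draw $\xi\sim N(0,1)$ independently of the sample.

Step 4: Report

(2.2) $\quad U=\hat\theta_{\hat A,1}+n^{-1/2}\big[z_\alpha s_{\hat A}(\hat\theta_{\hat A})-h\xi+\psi_{\hat A}(\hat\theta_{\hat A})\big]$.

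The functions $\psi_A$ are constructed in Section B.3. They depend on $n$, $f$, and the selection procedure, but not on the true parameter.

Given $c,\epsilon_0>0$, call a point $\theta\in\Theta_A(M)$ *protected* if $P_{\vartheta}(\hat A\ne A)\le n^{-\epsilon_0}$ for every $\vartheta\in\Theta_A(M+1)$ in the ellipsoid

(2.3) $\quad n(\vartheta-\theta)'J_A(\theta)(\vartheta-\theta)\le c^2\log n$.

**Theorem 2.3:** Let assumption 1 hold. Fix $\alpha\in(0,1)$; $h,\kappa,\epsilon_0>0$; and $c>c_\kappa$. For any selection procedure there are non-stochastic functions $\psi_A$, converging uniformly to zero, such that
$$P_\theta(\theta_1\le U)=1-\alpha+O(n^{-\kappa})$$
uniformly over $|A|\le p_0$ and protected $\theta\in\Theta_A(M)$. ∎

The constant $\epsilon_0$ may be arbitrarily small. The proof uses no Edgeworth expansion or Cramér condition, so the data may be discrete.

### 2.4 *Small Parameters*

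Condition (2.1) excludes small non-zero parameters. If one confounded parameter of size $O(n^{-1/2})$ is allowed, then an interval with oracle length at $\theta^*$ has a worst-case ECP that does not converge to zero. This is the phenomenon of Kabaila (1995) and Pötscher (2009). Lemma B.7 proves the version that we need.

Consequently, in models with confounding, the consistency claim in Section 2.3 of Horowitz and Rafi (2024) needs a stronger condition than theirs, which admits small parameters of size $n^{-1/4}$. Their proof treats the omitted-variable bias divided by the standard error as $o(1)$. That step requires a bias of $o(n^{-1/2})$.

## 3. AN EXAMPLE

Consider the binary logit model $P(Y=1\mid W)=\Lambda(\theta'W)$, where $\Lambda(t)=e^t/(1+e^t)$. Let $W_1=D_1$ and $W_j=D_1+D_j$ for $j\ge2$. The $D_j$ are independent draws from a known distribution with mean 0, variance 1, and finite moments of all orders. Let $p_n\ge2$ and $\log p_n/\log n\to b<\infty$. Values $b>1$ are allowed.

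Derivatives of the log-likelihood in model $A$ are bounded by polynomials in $|W_A|$. The matrix $I_A(\theta)=E[\Lambda'(\theta'W)W_AW_A']$ is positive definite, is Lipschitz continuous, and depends on $A$ only through $|A|$. It is also the Hessian of the Kullback-Leibler divergence in its second argument. Therefore, assumption 1 holds.

Let $N$ be the set of $j\in A\setminus\{1\}$ with $\theta_j=0$. For $j\in N$, the residual from projecting the $j$'th score on the scores in $A\setminus N$ is $[Y-\Lambda(\theta'W)]D_j$. These residuals are uncorrelated, which gives assumption 2(ii). At $\theta^*=0$,
$$I_{\{1,j\}}^{-1}=4\begin{pmatrix}2&-1\\-1&1\end{pmatrix}$$
for every $j\ge2$, which gives assumption 3.

At the origin, $\sigma_{Aj}=2$ and $\tau_{Aj}=\sqrt2$ for $A=\{1,j\}$. Near the origin, therefore, the critical size of a single nuisance coefficient for $O(n^{-2})$ refinements is asymptotically
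$$\big(2\sqrt{2b}+4\sqrt2/\pi\big)(\log n/n)^{1/2}.$$

## 4. CONCLUSIONS

In smooth, sparse likelihood models that satisfy the conditions of Appendix A, an ECP of order $n^{-\kappa}$ at oracle length costs $(2/\pi)(2\kappa\log n)^{1/2}$ standard errors of signal beyond the detection threshold. Making the selection error equally small costs at least $\pi/2$ times as much.

The interval that attains the bound shows what is possible, and we make no claim about its performance in samples of practical size. It is randomized and uses the whole parametric specification, including the distribution of any covariates. The construction does not cover moment condition models. The boundary case $c=c_\kappa$ remains open.

## APPENDIX A

This appendix gives the regularity conditions. The constants $C$ and $C_m$ do not depend on $n$, $A$, or $\theta$.

**Assumption 1:** The following hold for every model with $|A|\le2p_0$ and all $\theta,\vartheta\in\Theta_A(M+2)$.

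(i) $f>0$, and $\log f(X,\cdot)$ is infinitely differentiable on $\Theta_A(M+2)$. Let $B_m(X)$ be the supremum over this cube of the absolute values of its partial derivatives of orders $1,\dots,m$. Then $E_\theta B_m(X)^m\le C_m$ for every $m$.

(ii) The score has mean zero. Its covariance matrix $I_A(\theta)$ is minus the expected Hessian. The eigenvalues of $I_A(\theta)$ lie in $[1/C,C]$, and $\|I_A(\theta)-I_A(\vartheta)\|\le C|\theta-\vartheta|$.

(iii) $E_\theta[\log f(X,\theta)-\log f(X,\vartheta)]\ge|\theta-\vartheta|^2/C$.

**Assumption 2:** (i) $\log p_n/\log n\to b\in[0,\infty)$.

(ii) If $b>0$, then $[I_A(\theta)^{-1}]_{jk}=0$ whenever $|A|\le2p_0$, $\theta\in\Theta_A(M+1)$, and $j,k$ are distinct elements of $A\setminus\{1\}$ with $\theta_j=\theta_k=0$.

**Assumption 3:** There is a point $\theta^*$, whose non-zero components do not depend on $n$, such that $\|\theta^*\|_\infty<M$ and $A_*=A(\theta^*)$ has fewer than $p_0$ elements. There is a non-empty set $\mathcal J_n$ of indices outside $A_*$ such that $\log|\mathcal J_n|/\log n\to b$ and
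$$\big|[I_{A_*\cup\{j\}}(\theta^*)^{-1}]_{1j}\big|\ge1/C\quad\text{for all }j\in\mathcal J_n.$$

Assumption 1 concerns only submodels of bounded dimension. It requires neither concavity nor a linear index. Assumption 2(ii) serves only to make $(2\log p_n)^{1/2}$ the exact detection threshold. Assumption 3 says that omitting $\theta_j$ biases the estimate of $\theta_1$. If $p_n=n^{o(1)}$, then assumption 2(ii) is vacuous and one confounder is enough.

## APPENDIX B

Section B.1 expands the likelihood. Sections B.2 and B.3 prove Theorems 2.2 and 2.3. Section B.4 deduces Theorem 2.1.

Assumption 1 holds throughout, and $n$ is sufficiently large. All $O$ and $o$ terms are uniform over models and parameter values. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Set $r=\log n$.

Within a model $A$, we use the coordinates $x=n^{1/2}\theta$ and write $P_x$, $E_x$, $I_x$, and so on. Let $L(x)$ be the likelihood, and define
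$$\hat x=n^{1/2}\hat\theta_A,\quad S_x=\nabla\log L(x),\quad T_x=I_x^{-1}S_x,\quad\Omega=n^{1/2}\Theta_A(M+1).$$
For $a>0$, put $Q(\omega)=\min(|\omega|^2,a^2)/2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

### B.1 AN EXPANSION OF THE LIKELIHOOD

**Lemma B.1:** Fix $K>0$. For $|A|\le2p_0$ and $x\in\Omega$, there are an event $G_x$ and a random polynomial $\Pi_x$ of bounded degree with the following properties.

(i) $P_y(G_x^c)$ is negligible for $|y-x|\le r^2$.

(ii) On $G_x$, $|S_x|\le n^{1/20}$ and $|\hat x-x-T_x|\le n^{-1/3}$.

(iii) On $G_x$, the coefficients of $\Pi_x-1$ are $O(n^{-2/5})$, and for $|v|\le r^2$,
$$L(x+v)/L(x)=\exp(v'S_x-v'I_xv/2)\,\Pi_x(v)\,[1+O(n^{-K})].$$

(iv) $E_x[1_{G_x}e^{v'S_x}]=[1+o(1)]e^{v'I_xv/2}$ for $|v|\le r^2$. If $v'I_xv=1$ and $0\le t\le r$, then $P_x(|v'S_x|>t)$ is at most $3e^{-t^2/2}$ plus a negligible term.

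**Proof:** Take $m>2K+3$. Let $G_x$ be the event on which:

- $|S_x|\le n^{1/20}$;
- the sample average of the Hessian of $\log f$ at $n^{-1/2}x$ is within $n^{-2/5}$ of $-I_x$;
- the sample average of $B_m$ is below a large constant; and
- $|\hat x-x|\le n^{2/5}$.

By the inequalities of Rosenthal and Markov, a sample average of variables with bounded moments of all orders is within $n^{-0.49}$ of its mean, except with negligible probability. Apply this at $y$, and use $B_m$ to pass from $y$ to $x$. This gives the first three conditions.

Next, apply it to the average log-likelihood ratio on a grid of mesh $n^{-1/4}$ in $\Theta_A(M+2)$. That average is then uniformly within $O(n^{-1/4})$ of its mean. Assumption 1(iii) gives $|\hat x-y|=O(n^{3/8})$. This proves (i).

On $G_x$, the first-order condition is
$$S_x=[I_x+O(n^{-2/5})+O(n^{-1/2}|\hat x-x|)](\hat x-x).$$
It gives $|\hat x-x|=O(n^{1/20})$ and then (ii).

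By Taylor's theorem, $\log[L(x+v)/L(x)]-v'S_x+v'I_xv/2$ is a polynomial with coefficients $O(n^{-2/5})$, plus a remainder $O(n^{1-m/2}r^{2m})$. Truncating the exponential series of this polynomial after sufficiently many terms gives (iii).

Taking expectations in (iii) and using (i) gives the first part of (iv). Markov's inequality gives the second. Q.E.D.

### B.2 PROOF OF THEOREM 2.2

Let $x=n^{1/2}\theta$ and $R=1(\theta_1\in C_n)-(1-\alpha)$. Because $v_1=0$, the ECP at $x+tv$ is $e(t)=E_{x+tv}R$, with the same $R$ for every $t$. Set
$$a=(2\kappa r)^{1/2},\quad t_0=cr^{1/2},\quad\eta=2a/\pi-t_0=(c_\kappa-c)r^{1/2},\quad\lambda=r^{-1/2}.$$
Take $K>\kappa$ in Lemma B.1, and define the entire function
$$g(z)=e^{-\lambda z^2/2}E_x\big[R\,1_{G_x}\exp(zv'S_x-z^2/2)\,\Pi_x(zv)\big].$$
For real $t$ and $y$ with $|t|,|y|\le r$, Lemma B.1 gives

(B.1) $\quad g(t)=e^{-\lambda t^2/2}[e(t)+O(n^{-K})],\qquad|g(t+iy)|\le2\exp[(1+\lambda)y^2/2-\lambda t^2/2]$.

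Consider $\int_{-r}^rg(t)e^{i\omega t}dt$ for real $\omega$. Move the path to the height $y=\mathrm{sgn}(\omega)\min(|\omega|,a)$. The vertical sides contribute $O[a\exp(-r^{3/2}/2)]$, which is negligible. Since $\omega y\ge y^2$, the horizontal side contributes at most $4re^{\lambda a^2/2}e^{-Q(\omega)}$.

By hypothesis, the part of the original integral over $[t_0,r]$ is $O(re^{-a^2/2})$. Therefore, the function
$$H(w)=\int_{-r}^{t_0}g(t)e^{w(t-t_0)}dt$$
satisfies $|H(i\omega)|\le n^{o(1)}e^{-Q(\omega)}$ for all real $\omega$.

$H$ is entire and is bounded on $\mathrm{Re}\,w\ge0$. In that half-plane, $\log|H|$ is therefore at most the Poisson integral of its boundary values (Koosis 1988, Chapter III). Hence,
$$\log|H(\eta+i\omega)|\le o(r)-\frac1\pi\int\frac{\eta\,Q(u)}{\eta^2+(u-\omega)^2}\,du.$$
The integral is smallest at $\omega=0$, because $a^2/2-Q$ is a positive mixture of indicators of intervals centered at zero. Using $Q(u)\le u^2/2$,
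$$\frac1\pi\int\frac{\eta\,Q(u)}{\eta^2+u^2}\,du=\frac\eta\pi\int\frac{Q(u)}{u^2}\,du-\frac1\pi\int\frac{\eta^3Q(u)}{u^2(\eta^2+u^2)}\,du\ge\frac{2a\eta}\pi-\frac{\eta^2}2.$$
It follows that the Fourier transform of $g(t)e^{\eta t}1(-r\le t\le t_0)$ is bounded by
$$n^{o(1)}\exp(\eta t_0-2a\eta/\pi+\eta^2/2)=n^{o(1)}e^{-\eta^2/2}.$$

Integrate this function against the triangular density on $[-\delta,\delta]$, where $\delta=e^{-\eta^2/4}$. That density has a non-negative Fourier transform with integral $2\pi/\delta$. By Parseval's identity, the result is at most $n^{o(1)}e^{-\eta^2/2}/\delta$ in absolute value.

By (B.1) and Cauchy's estimate, $g'$ is bounded on $[-1,1]$, so the result also equals $g(0)+O(\eta\delta)$. Therefore,
$$|e(0)|\le n^{-(c_\kappa-c)^2/4+o(1)}+O(n^{-K}).$$
Q.E.D.

### B.3 PROOF OF THEOREM 2.3

The first lemma shows that, outside a ball of radius about $2a/\pi$, the normal density agrees to within $e^{-a^2/2}$ with a normal mixture whose signed weights are exponentially small. Let $\varphi^{(d)}$ be the standard normal density on $\mathbb R^d$.

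**Lemma B.2:** Fix $d\ge1$ and $\delta_0\in(0,1)$. For every large integer $a$, there are real Schwartz functions $q$ and $\rho$ such that
$$\varphi^{(d)}(v)=(q*\varphi^{(d)})(v)+\rho(v)\quad\text{if}\quad|v|>(2/\pi+\delta_0)a+1.$$
For each fixed $m$ and multi-index $\nu$,
$$\sup_v\,(1+|v|)^m\big[|\partial^\nu q(v)|+e^{a^2/2}|\partial^\nu\rho(v)|\big]\le\exp[-\delta_0^2a^2/2+o(a^2)].$$

**Proof:** Set $\eta=\delta_0a$ and $a_1=2a/\pi+\eta$. Define the even entire function
$$\Xi(z)=\cos(\eta z)\prod_{l=1}^a\cos\Big(\frac2\pi\sqrt{z^2-a^2+l^2}\Big).$$

*Bounds on $\Xi$.* We have $|\cos z|\le e^{|\mathrm{Im}\,z|}$ for all $z$, and $|\cos z|\ge e^{|\mathrm{Im}\,z|}/3$ if $|\mathrm{Im}\,z|\ge1$.

Let $\mu(w)=|\mathrm{Im}\sqrt w|$. The function $\mu(w)^2=(|w|-\mathrm{Re}\,w)/2$ is subadditive, has Lipschitz constant 1, and is at least $(-\mathrm{Re}\,w)_+$. Write $z=\omega+iy$ and $\mu_l=\mu(z^2-a^2+l^2)$. Then
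$$\max\big[|y|,(a^2-l^2-\omega^2)_+^{1/2}\big]\le\mu_l\le|y|+a.$$
If $|y|\le1$, then also $\mu_l\le(a^2-l^2-\omega^2)_+^{1/2}+O(a^{1/2})$. For $|\omega|\le2a$, this follows from the Lipschitz property. For $|\omega|>2a$, it follows from $\mu(w)\le|\mathrm{Im}\,w|/[2(\mathrm{Re}\,w)^{1/2}]$.

Comparison with the area of a quarter disc gives
$$\frac2\pi\sum_{l=1}^a(a^2-\omega^2-l^2)_+^{1/2}=\frac{a^2}2-Q(\omega)+O(a).$$
Therefore, $|\Xi(z)|\le C_ae^{a_1|y|}$ everywhere, where $C_a$ depends on $a$, and

(B.2) $\quad\log|\Xi(z)|\le a^2/2-Q(\omega)+O(a^{3/2})$ if $|y|\le1$,

(B.3) $\quad\log|\Xi(z)|\ge\eta^2+a^2/2-Q(\omega)-O(a)$ if $|y|=\eta$.

By (B.3), on the lines $|y|=\eta$,

(B.4) $\quad|e^{-z^2/2}/\Xi(z)|\le\exp[-\eta^2/2-a^2/2-(\omega^2-a^2)_+/2+O(a)]$.

*Interpolation.* Let $\beta$ be the Fourier transform of a smooth, even probability density supported on $[-1,1]$. Then $\beta(0)=1$, and $|\beta(z)|\le C_m(1+|z|)^{-m}e^{|y|}$ for every $m$. Let $\Gamma$ be the positively oriented boundary of the strip $|y|<\eta$. Define
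$$F(z)=\frac1{2\pi i}\int_\Gamma\frac{e^{-w^2/2}}{\Xi(w)}\,\frac{\Xi(w)-\Xi(z)}{w-z}\,\beta(w-z)\,dw.$$
$F$ is even and entire, and $|F(z)|\le C_a'e^{(a_1+1)|y|}$.

Let $D(z)=e^{-z^2/2}-F(z)$. For $|y|\le1$, Cauchy's formula gives
$$D(z)=\frac{\Xi(z)}{2\pi i}\int_\Gamma\frac{e^{-w^2/2}\beta(w-z)}{\Xi(w)(w-z)}\,dw.$$
Combine (B.2), (B.4), and the inequality $1+|z|\le(1+|w|)(1+|w-z|)$. For each $m$ and $|y|\le1$, this yields

(B.5) $\quad|D(z)|\le(1+|\omega|)^{-m}\exp[-\eta^2/2-Q(\omega)+o(a^2)]$.

*Passage to $\mathbb R^d$.* For $\zeta\in\mathbb C^d$, let $z=(\sum_j\zeta_j^2)^{1/2}$, $F_d(\zeta)=F(z)$, and $D_d(\zeta)=D(z)$. These functions are entire because $F$ and $D$ are even. Subadditivity of $\mu^2$ gives $|\mathrm{Im}\,z|\le|\mathrm{Im}\,\zeta|$.

An entire function bounded by a multiple of $e^{t|\mathrm{Im}\,\zeta|}$ is the Fourier transform of a distribution supported in the ball of radius $t$ (Hörmander 1990, Theorem 7.3.1). This applies to $F_d$ with $t=a_1+1$.

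If $\omega\in\mathbb R^d$ and $|\zeta-\omega|\le1$, then $|\mathrm{Im}\,z|\le1$ and $|\mathrm{Re}\,z|$ is within 2 of $|\omega|$. By Cauchy's estimates, each derivative of $D_d$ satisfies the bound (B.5) on $\mathbb R^d$. Define $q$ and $\rho$ by their Fourier transforms
$$\hat q(\omega)=D_d(\omega)e^{|\omega|^2/2}\chi(|\omega|-a),\qquad\hat\rho(\omega)=D_d(\omega)[1-\chi(|\omega|-a)].$$
Then $\varphi^{(d)}-q*\varphi^{(d)}-\rho$ has Fourier transform $F_d$, so it vanishes outside the ball.

On the support of $\hat q$, $|\omega|^2/2-Q(\omega)=O(a)$. On the support of $\hat\rho$, $Q(\omega)=a^2/2$. Fourier inversion now gives the stated bounds. Finally, take real parts. Q.E.D.

*An augmented experiment.* Fix a model $A$ with $|A|\le p_0$. For any model $B$, define
$$W_B(\psi)=\hat x_{B,1}+z_\alpha s_B(\hat x_B)+\psi_B(\hat x_B).$$
If $x$ is the true parameter, the event $\theta_1\le U$ is the event $u\le W_{\hat A}(\psi)$, where $u=x_1+h\xi$. For the analysis, we treat $u$ as an extra observation with distribution $N(x_1,h^2)$. The coverage probability is then the expectation of one fixed function of the sample and $u$.

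The augmented data have information matrix $J_x$. Let $\gamma_x$ be the $N(0,J_x^{-1})$ density, and set
$$\ell_x=I_x^{-1}\mathbf e_1/s_x^2=J_x^{-1}\mathbf e_1/h^2,\qquad\zeta_x=u-x_1-T_{x,1},\qquad Z_x=T_x+\ell_x\zeta_x.$$
The augmented score is $J_xZ_x$. Therefore, Lemma B.1(iii) holds for the augmented likelihood with the exponential factor replaced by $\gamma_x(v-Z_x)/\gamma_x(Z_x)$.

*Sizes and orders.* Let $\delta$ be a power of $n$. A family of functions $k_x$ on $\mathbb R^{|A|}$ has *size* $\delta$ if, for every $m$,
$$\sup_{x,v}\,(1+|v|)^m[|k_x(v)|+|\nabla k_x(v)|]\le\delta n^{o(1)}.$$
Define
$$\mathcal Tk(y)=\int_\Omega(k_x*\gamma_x)(y-x)\,dx.$$
A function $e(y)$ has *order* $\delta$ if, for some family $k$ of size $\delta$, $e=\mathcal Tk+O(n^{-\kappa})$ uniformly over protected $y$. In that case $|e(y)|\le\delta n^{o(1)}+O(n^{-\kappa})$ at protected points.

We use two families. First, let $V$ have Fourier transform $\chi(|\omega|/r)$. Each derivative of $V$ has size 1, and each derivative of $\gamma_x-V*\gamma_x$ has negligible size.

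Second, apply Lemma B.2 with $a=\lceil(2\kappa r)^{1/2}\rceil$ and with $\delta_0$ so small that $(2/\pi+\delta_0)(2\kappa)^{1/2}<c$. Set $q_x(v)=(\det J_x)^{1/2}q(J_x^{1/2}v)$, and define $\rho_x$ likewise. Let
$$\epsilon=\min(\epsilon_0,\ \delta_0^2\kappa,\ 1/6).$$
Each derivative of $q_x$ has size $n^{-\epsilon}$, and each derivative of $\rho_x$ has size $n^{-\kappa-\epsilon}$.

Call $x\in\Omega$ *good* if $P_x(\hat A\ne A)\le n^{-\epsilon_0}$ and *bad* otherwise. Fix a smooth probability density $w$ supported in the unit ball.

**Lemma B.3:** Let $R$ be a function of the sample and $u$ such that $|R|\le2$ and $E_x|R|\le\delta n^{o(1)}$ on $\Omega$. Define
$$k_x^R(v)=E_x[R\,w(Z_x)V(v-Z_x)/\gamma_x(Z_x)].$$

(i) $E_yR-\mathcal Tk^R(y)$ has order $\delta n^{-\epsilon}$.

(ii) If also $E_x|R|\le\delta n^{-\epsilon+o(1)}$ at all good $x$, then $E_yR$ has order $\delta n^{-\epsilon}$.

**Proof:** Take $K>\kappa$ in Lemma B.1, and add the condition $|u-x_1|\le n^{1/20}$ to $G_x$. Define $\tilde x=\hat x+\ell_{\hat x}(u-\hat x_1)$. On $G_x$, $\tilde x-x=Z_x+O(n^{-1/3})$. By Lemma B.1(iv), $P_y(|\tilde x-y|>r^2-1)$ is negligible.

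Insert $1=\int w(\tilde x-x)\,dx$ into $E_yR$. At negligible cost, restrict the integral to $|x-y|\le r^2$ and the integrand to $G_x$. Then change the measure from $P_y$ to $P_x$. With $\varpi_x=w(\tilde x-x)1_{G_x}/\gamma_x(Z_x)$, the result is
$$E_yR=\int_{|x-y|\le r^2}E_x[R\,\varpi_x\,\gamma_x(y-x-Z_x)\,\Pi_x(y-x)]\,dx+O(n^{-K}).$$
Where $\varpi_x\ne0$, we have $|Z_x|\le2$, so $\varpi_x$ is bounded.

Write $\gamma_x(t)\Pi_x(t+Z_x)=\sum_\nu c_\nu\partial^\nu\gamma_x(t)$. The sum has boundedly many terms, $c_0=1+O(n^{-2/5})$, and the other coefficients are $O(n^{-2/5})$. Because $\gamma_x$ has normal tails, the integral may be extended to $\Omega$:

(B.6) $\quad E_yR=\displaystyle\int_\Omega E_x\Big[R\,\varpi_x\sum_\nu c_\nu\partial^\nu\gamma_x(y-x-Z_x)\Big]dx+O(n^{-K})$.

Replace $\partial^\nu\gamma_x$ in (B.6) with $\partial^\nu V*\gamma_x$, at negligible cost. This gives $E_yR=\mathcal T\tilde k(y)+O(n^{-K})$, where

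(B.7) $\quad\tilde k_x(v)=E_x\Big[R\,\varpi_x\sum_\nu c_\nu\partial^\nu V(v-Z_x)\Big]$.

The family $\tilde k-k^R$ has size $\delta n^{-1/3}$. This proves (i).

For (ii), keep (B.7) at good $x$, where it has size $\delta n^{-\epsilon}$. Suppose that $x$ is bad and $y$ is protected. Then $|J_y^{1/2}(y-x)|>cr^{1/2}$. Either $|y-x|>r$ or $J_x=J_y+o(1)$. In both cases, $|Z_x|\le2$ implies
$$|J_x^{1/2}(y-x-Z_x)|>(2/\pi+\delta_0)a+1.$$
By Lemma B.2, at bad $x$ we may replace $\partial^\nu\gamma_x$ in (B.6) with $\partial^\nu q_x*\gamma_x+\partial^\nu\rho_x$. The terms in $\rho_x$ contribute $O(n^{-\kappa})$. The other terms give (B.7) with $q_x$ in place of $V$, and this family has size $\delta n^{-\epsilon}$. Q.E.D.

Let $\|g\|$ denote the supremum of $|g|$ plus its Lipschitz constant.

**Lemma B.4:** Let $x\in\Omega$ and $\|g\|<\infty$.

(i) If $R=1[u\le W_A(0)]-(1-\alpha)$, then $E_x[R\,g(Z_x)]=O(n^{-1/6}\|g\|)$.

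(ii) Let $\sup|\psi_A|\le n^{-\epsilon+o(1)}$ and $\|\phi\|\le\delta n^{o(1)}$, where $\delta\le n^{-\epsilon}$. Define

(B.8) $\quad\Delta_A(t)=-s_t\,\phi(t+z_\alpha s_t\ell_t)/\varphi(z_\alpha)$.

If $R=1[u\le W_A(\psi+\Delta)]-1[u\le W_A(\psi)]$, then
$$E_x[R\,g(Z_x)]=-\int\phi(x+t)g(t)\gamma_x(t)\,dt+O(\delta n^{-\epsilon+o(1)}\|g\|).$$

**Proof:** Omit the subscript $x$, and let $\varphi_h$ be the $N(0,h^2)$ density. Given the sample, $\zeta$ has density $\varphi_h(\cdot+T_1)$. On the event of Lemma B.1, the inequality $u\le W_A(\psi)$ has the form $\zeta\le z_\alpha s+\psi_A(\hat x)+O(n^{-1/3})$.

Integrate over $\zeta$. Up to the stated errors, the expectations in (i) and (ii) are $EF_1(T)$ and $EF_2(T)$, where
$$F_1(t)=\int[1(\zeta\le z_\alpha s)-(1-\alpha)]\,g(t+\ell\zeta)\,\varphi_h(\zeta+t_1)\,d\zeta,$$
$$F_2(t)=-\frac s{\varphi(z_\alpha)}\,\phi(x+t+z_\alpha s\ell)\,g(t+z_\alpha s\ell)\,\varphi_h(z_\alpha s+t_1).$$
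For $F_2$, we have used the fact that the range of integration has signed length $\Delta_A(\hat x)$ and lies within $n^{-\epsilon+o(1)}$ of $z_\alpha s$. Note that $\|F_1\|=O(\|g\|)$ and $\|F_2\|=O(\|\phi\|\|g\|)$.

Replacing $T$ with an $N(0,I^{-1})$ vector changes $EF(T)$ by $O(n^{-1/6}\|F\|)$. To see this, smooth $F$ at the scale $n^{-1/6}$ and apply Lindeberg's replacement argument with three derivatives.

When $T$ is normal, $\zeta\sim N(0,s^2)$, $Z\sim N(0,J^{-1})$, and $\mathrm{cov}(Z,\zeta)=-I^{-1}\mathbf e_1+\ell s^2=0$. The map $(T,\zeta)\mapsto(Z,\zeta)$ has unit Jacobian. Hence, the normal density of $T$ at $t$, multiplied by $\varphi_h(\zeta+t_1)$, equals $\gamma(t+\ell\zeta)\varphi(\zeta/s)/s$. This identity gives $EF_1(T)=0$ and the stated value of $EF_2(T)$. Q.E.D.

**Proof of Theorem 2.3:** Let $e_\psi(y)=P_y[u\le W_{\hat A}(\psi)]-(1-\alpha)$. We show by induction that for each $j\ge1$ there are functions $\psi_B$, bounded by $n^{-\epsilon+o(1)}$, such that $e_\psi$ has order $n^{-j\epsilon}$ in every model $A$. Taking $j>\kappa/\epsilon$ then proves the theorem.

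We apply Lemma B.4 to $g(t)=w(t)V(v-t)/\gamma_x(t)$ and to its first derivatives in $v$. Their norms are at most $n^{o(1)}(1+|v|)^{-m}$ for every $m$.

For $j=1$, take $\psi=0$. Then $e_0(y)=E_yR+E_yR'$, where $R$ is as in Lemma B.4(i) and $|R'|\le1(\hat A\ne A)$. The first term has order $n^{-\epsilon}$ by Lemmas B.3(i) and B.4(i). The second has order $n^{-\epsilon}$ by Lemma B.3(ii).

Now suppose that in each model $A$, $e_\psi=\mathcal Tk+O(n^{-\kappa})$ with $k$ of size $\delta=n^{-j\epsilon}$. Set
$$\phi(t)=\int_\Omega k_{x'}(t-x')\,dx',$$
so that $\|\phi\|\le\delta n^{o(1)}$. Define $\Delta_A$ by (B.8), and do this for all models at once. Let
$$R_B=1[u\le W_B(\psi+\Delta)]-1[u\le W_B(\psi)].$$
Then

(B.9) $\quad e_{\psi+\Delta}(y)=[e_\psi(y)+E_yR_A]+E_y(R_{\hat A}-R_A)$.

The variable $u$ is independent of the sample and has a bounded density. Hence, the conditional expectation of $|R_B|$ given the sample is at most $\delta n^{o(1)}$ for every $B$. It follows that
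$$E_x|R_{\hat A}-R_A|\le\delta n^{o(1)}P_x(\hat A\ne A).$$
By Lemma B.3(ii), the last term of (B.9) has order $\delta n^{-\epsilon}$.

By Lemmas B.3(i) and B.4(ii), up to a function of order $\delta n^{-\epsilon}$,
$$E_yR_A=-\int_\Omega\int\phi(t)\,w(t-x)\,\gamma_x(y-t)\,dt\,dx.$$
Also, $\mathcal Tk(y)=\int_\Omega\int k_{x'}(t-x')\gamma_{x'}(y-t)\,dt\,dx'$. We may insert the factor $\int_\Omega w(t-x)\,dx$ in this integral, because it equals 1 unless $|t-y|\ge n^{1/2}-1$. Up to a function of order $\delta n^{-\epsilon}$, the bracket in (B.9) is therefore

(B.10) $\quad\displaystyle\int_\Omega\int_\Omega\int k_{x'}(t-x')\,w(t-x)\,(\gamma_{x'}-\gamma_x)(y-t)\,dt\,dx'\,dx$.

Pairs with $|x-x'|>n^{1/10}$ make a negligible contribution, because $k$ decays faster than any power. For the other pairs, $J_{x'}^{-1}-J_x^{-1}=O(n^{-2/5})$. Let $V_{x,x'}$ have Fourier transform
$$\chi(|\omega|/r)\,[\hat\gamma_{x'}(\omega)/\hat\gamma_x(\omega)-1].$$
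This family has size $n^{-2/5}$, and $\gamma_{x'}-\gamma_x-V_{x,x'}*\gamma_x$ has negligible size. Thus, (B.10) is $\mathcal T\bar k(y)$ plus a negligible term, where
$$\bar k_x(v)=\int_{x'\in\Omega,\ |x'-x|\le n^{1/10}}\int k_{x'}(t-x')\,w(t-x)\,V_{x,x'}(v+x-t)\,dt\,dx'.$$
The family $\bar k$ has size $\delta n^{-2/5}$. Hence, $e_{\psi+\Delta}$ has order $\delta n^{-\epsilon}$, which completes the induction. Q.E.D.

### B.4 PROOF OF THEOREM 2.1

Assumption 2 holds in this section. When $b>0$, it has the following consequence.

(B.11) Let $N\subset B\setminus\{1\}$, $j\in N$, and $B'=(B\setminus N)\cup\{j\}$. If $\theta$ vanishes on $N$, then column $j$ of $I_B(\theta)^{-1}$ is column $j$ of $I_{B'}(\theta)^{-1}$, padded with zeros.

Indeed, that column vanishes outside $B'$, so its restriction to $B'$ solves $I_{B'}v=\mathbf e_j$.

**Lemma B.5:** For each $c_1>0$, there are a selection procedure and an $\epsilon_0>0$ such that $P_\theta(\hat A\ne A)\le n^{-\epsilon_0}$ whenever $|A|\le p_0$, $\theta\in\Theta_A(M+1)$, and
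$$n^{1/2}|\theta_j|\ge\sigma_{Aj}(\theta)(2\log p_n)^{1/2}+c_1r^{1/2}\quad\text{for all }j\in A\setminus\{1\}.$$

**Proof:** Define $t_{Bj}=\hat x_{B,j}/\sigma_{Bj}(\hat\theta_B)$ and $\lambda=(2\log p_n)^{1/2}+2\eta r^{1/2}$, where $\eta>0$ is small relative to $c_1$.

Say that a model $A'$ with $|A'|\le p_0$ *passes* if $|t_{Bj}|\le\lambda$ for every $B\supset A'$ with $|B|\le2p_0$ and every $j\in B\setminus A'$. Let $\hat A$ be a smallest passing model, or $\{1\}$ if none passes.

It suffices to show that, with the required probability, every $B\supset A$ with $|B|\le2p_0$ satisfies

(B.12) $\quad|t_{Bj}|\le\lambda$ for $j\in B\setminus A$, and $|t_{Bj}|>\lambda$ for $j\in A\setminus\{1\}$.

In that case, $A$ passes, and a model $A'$ that does not contain $A$ fails at $B=A\cup A'$.

Write $T_B$ for $T_x$ in model $B$. There are polynomially many $B$. By Lemma B.1, except with negligible probability, all of them satisfy
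$$\hat x_B=x+T_B+o(1),\qquad|T_B|=O(r),\qquad\sigma_{Bj}(\hat\theta_B)=\sigma_{Bj}(\theta)+O(n^{-1/3}).$$

If $b=0$, there are $n^{o(1)}$ pairs $(B,j)$. By Lemma B.1(iv), all $|T_{B,j}|/\sigma_{Bj}$ are at most $\eta r^{1/2}$, except with probability $n^{-\eta^2/2+o(1)}$. This gives (B.12).

Suppose that $b>0$. For $j\notin A$, (B.11) shows that $T_{B,j}/\sigma_{Bj}$ does not depend on $B$. The largest absolute value of these variables exceeds $(2\log p_n)^{1/2}+\eta r^{1/2}$ with probability $O(n^{-\eta^2/2})$. This gives the first half of (B.12).

For $j\in A\setminus\{1\}$, the second half is immediate if $|x_j|>r^2$. Otherwise, apply (B.11) with $N=(B\setminus A)\cup\{j\}$ at the point obtained by setting $\theta_j=0$. By Lipschitz continuity of the information, $T_{B,j}=T_{A,j}+o(1)$ and $\sigma_{Bj}=\sigma_{Aj}+O(n^{-1/3})$. Finally, $|T_{A,j}|\le\eta\sigma_{Aj}r^{1/2}$, except with probability $O(n^{-\eta^2/2})$. This gives the second half. Q.E.D.

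Without assumption 2(ii), the union bound used for $b=0$ still works when $b>0$, provided that $\eta$ and then $c_1$ are taken large. Together with the proof of part (i) below, this justifies the remark that follows Theorem 2.1.

In the next two lemmas, assumption 3 holds, $x^*=n^{1/2}\theta^*$, and $A_j=A_*\cup\{j\}$. Information matrices are evaluated at $\theta^*$.

**Lemma B.6:** Let $b>0$, $v^j=I_{A_j}^{-1}\mathbf e_j/\sigma_{A_jj}$, and $t=t_1r^{1/2}$ with $0<t_1<(2b)^{1/2}$. The average of $P_{x^*+tv^j}$ over $j\in\mathcal J_n$ is at total variation distance $o(1)$ from $P_{x^*}$.

**Proof:** The variables $N_j=(v^j)'S_{x^*}$ have unit variances. By (B.11), they are uncorrelated. Let $L_j$ be the likelihood ratio of $x^*+tv^j$ to $x^*$, and let $G^j$ be the event $G_{x^*}$ in model $A_j$. Set
$$\tilde L_j=L_j\,1_{G^j}\,1(N_j\le t+t^{1/2}).$$
Lemma B.1(iii)-(iv), with $v=(t+1)v^j$, gives
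$$E_{x^*}[L_j\,1_{G^j}\,1(N_j>t+t^{1/2})]=O[\exp(-t^{1/2})].$$
Hence, $E_{x^*}\tilde L_j\to1$. Moreover, $\tilde L_j\le2\exp(t^2/2+t^{3/2})=o(|\mathcal J_n|)$.

For $j\ne k$, apply Lemma B.1(iv) in model $A_j\cup A_k$ with $v=t(v^j+v^k)$. This gives $E_{x^*}\tilde L_j\tilde L_k\le1+o(1)$. The exceptional event makes a negligible contribution, because $\tilde L_j\tilde L_k$ is bounded by a power of $n$.

Therefore, the average of the $\tilde L_j$ converges to 1 in mean square. The average of the non-negative variables $L_j-\tilde L_j$ has expectation $o(1)$. Q.E.D.

**Lemma B.7:** Let $j\in\mathcal J_n$, and let $C_n$ have oracle length at $\theta^*$. There are points $x^*+O(1)$ in model $A_j$ at which the ECP is bounded away from zero.

**Proof:** Let $\sigma=\sigma_{A_*1}$ and $\bar\sigma=\sigma_{A_j1}$. Then
$$\bar\sigma^2-\sigma^2=[I_{A_j}^{-1}]_{1j}^2/[I_{A_j}^{-1}]_{jj}$$
is bounded away from zero. Choose a constant $t<2z_{\alpha/2}$ such that $t\bar\sigma-2z_{\alpha/2}\sigma$ is bounded below by a positive constant. Consider the points
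$$x^i=x^*+it\,I_{A_j}^{-1}\mathbf e_1/\bar\sigma,\qquad i=1,\dots,m.$$
Their first coordinates are $t\bar\sigma$ apart.

By Lemma B.1 and the central limit theorem, the $P_{x^i}$ are contiguous to $P_{x^*}$. Hence, with probability approaching one under each of them, $n^{1/2}C_n$ contains at most one of these first coordinates. The sum of the $m$ coverage probabilities is therefore at most
$$E_{x^*}\Big[1_{G_{x^*}}\max_iL(x^i)/L(x^*)\Big]+o(1).$$
The integrand is uniformly integrable by Lemma B.1(iv), so this expression converges to
$$\int\max_i\varphi(u-it)\,du=1+(m-1)[2\Phi(t/2)-1].$$
Since $2\Phi(t/2)-1<1-\alpha$, the lemma follows by taking $m$ large and fixed. Q.E.D.

**Proof of Theorem 2.1:**

*Part (i).* Choose $\kappa'>\kappa$ and $c'$ with $c_{\kappa'}<c'<c$. Let $\theta\in\mathcal P_n(c)$ and $A=A(\theta)$. On the ellipsoid (2.3), with $c'$ in place of $c$,
$$n^{1/2}|\vartheta_j-\theta_j|\le c'([J_A^{-1}]_{jj}\,r)^{1/2}.$$
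Moreover, for $j\ne1$,
$$[J_A^{-1}]_{jj}=\sigma_{Aj}^2-\frac{[I_A^{-1}]_{1j}^2}{\sigma_{A1}^2+h^2}=\tau_{Aj}^2+O(h^2).$$
Hence, there are $c_1,h_0>0$ such that, for $h\le h_0$, the whole ellipsoid satisfies the condition of Lemma B.5. With the procedure of that lemma, every point of $\mathcal P_n(c)$ is protected.

Apply Theorem 2.3 with $\kappa'$ and $c'$ twice, with $\alpha/2$ and $1-\alpha/2$ in place of $\alpha$, using the same $\xi$. The two limits are correctly ordered for large $n$. Each tail probability of the resulting interval is $\alpha/2+O(n^{-\kappa'})$. On the event $\hat A=A$, its endpoints are within $n^{-1/2}[h|\xi|+hz_{\alpha/2}+\sup|\psi|]$ of the oracle endpoints.

For each large integer $m$ and $h=1/m$, there is an $n_m$ beyond which both tail errors are at most $n^{-\kappa}$ and $\sup|\psi|\le1/m$. Take the $n_m$ increasing, and use $h=1/m$ for $n_m\le n<n_{m+1}$. This proves (i).

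*Part (ii).* Suppose that $|\mathcal E_n|\le n^{-\kappa}$ on $\mathcal P_n(c)$ along a subsequence. Fix $c'\in(c,c_\kappa)$ and a small $\eta>0$. We claim that there are $j\in\mathcal J_n$ and a point $x^0=x^*+O(r^{1/2})$ in model $A_j$ such that the ECP at $x^0$ is bounded away from zero and

(B.13) $\quad x_j^0\ge\sigma_{A_jj}(\theta^*)(2\log p_n)^{1/2}-\eta r^{1/2}$.

If $b=0$, the claim follows from Lemma B.7.

If $b>0$, choose $l_n=o[(r/n)^{1/2}]$ such that $C_n$ has length at most $l_n$ with probability approaching one under $\theta^*$. Let $F$ be the event that this happens and $\theta_1^*\in C_n$. Since $\theta^*\in\mathcal P_n(c)$, $P_{x^*}(F)\to1-\alpha$.

By Lemma B.6, some $x^0=x^*+tv^j$ has $P_{x^0}(F)\ge1-\alpha-o(1)$. It satisfies (B.13) if $t_1$ is close to $(2b)^{1/2}$. By assumption 3, $|x_1^0-x_1^*|$ is at least a positive constant times $r^{1/2}$. Hence, $C_n$ misses $n^{-1/2}x_1^0$ on $F$. The coverage probability at $x^0$ is therefore at most $\alpha+o(1)$. Since $\alpha<1/2$, the claim follows.

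Let $I^-$ be the information matrix of model $A_j$ at $x^0$, with its first row and column deleted. Define $v$ by setting $v_1=0$ and taking its other components to be $(I^-)^{-1}\mathbf e_j/\tau_{A_jj}$. Then $v'I_{x^0}v=1$ and $v_j=\tau_{A_jj}$.

If $\eta$ is small enough, (B.13) and the Lipschitz continuity of the information give

(B.14) $\quad n^{-1/2}(x^0+tv)\in\mathcal P_n(c)$ for $c'r^{1/2}\le t\le r$.

Theorem 2.2 now implies that the ECP at $x^0$ converges to zero. This is a contradiction.

*Part (iii).* Fix $c'>c$. If $P_{x^*}(\hat A=A_*)<1/2$, there is nothing to prove. Otherwise, there is an $x^0$ that satisfies (B.13) and has $P_{x^0}(\hat A=A_*)\ge1/3$. Take $x^0=x^*$ if $b=0$, and use Lemma B.6 if $b>0$.

Let $y=x^0+tv$ with $t=c'r^{1/2}$ and $v$ as above. By (B.14), $n^{-1/2}y\in\mathcal P_n(c)$, and its oracle model is $A_j\ne A_*$. Chebyshev's inequality gives $P_{x^0}(v'S_{x^0}<-3)\le1/9$. By Lemma B.1(iii),
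$$P_y(\hat A=A_*)\ge[2/9-o(1)]\,e^{-3t-t^2/2}=n^{-c'^2/2-o(1)}.$$
Let $c'$ decrease to $c$. Q.E.D.
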